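# Rank Lifting and Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide enough random hidden layer maps $k$ separated inputs to linearly independent features, so a trained readout can fit any labels. We show that at almost the same width no training is needed: deleting neurons is enough. Consider $n$ sign neurons with Gaussian weights and no bias, and any $k$ inputs with pairwise angles in $[\theta,\pi-\theta]$, in any dimension. If $n\ge Ck\log k/\theta$, then with probability at least $1-e^{-k}$, each of the $2^k$ labelings is *exactly* the sum of the outputs of some subset of the neurons. For every fixed $\theta$, this width is optimal in the worst case up to a constant factor. The proof compares independent neurons with correlated pairs lying in nearby regions of the hyperplane arrangement of the inputs. For continuous output weights we prove a version for arbitrary activations. It shows that a random ReLU layer of width $\tilde O(k\theta^{-1}\log(1/\varepsilon))$ can be pruned to fit every bounded real label vector to accuracy $\varepsilon$, up to one fixed output scale.

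## 1 INTRODUCTION

Large neural networks are expressive before they are trained. One sign of this is *rank lifting*: a random hidden layer sends the inputs to linearly independent feature vectors, after which a linear readout fits any labels. Another is the existence of *strong lottery tickets*: a random network contains subnetworks that perform well with no weight changed (Ramanujan et al., 2020).

Drago et al. (2026) began the quantitative study of rank lifting for Gaussian sign neurons. They suggested that strong lottery tickets should be tied to the ability of a random layer to interpolate. Becchetti, Russo and Skorupinski (2026) then showed that $O(k/\theta)$ neurons give full rank on $k$ inputs separated by an angle $\theta$.

Full rank alone says little about pruning. It provides a real solution of a linear system, whereas pruning asks for a solution with entries in $\{0,1\}$. General rounding theorems leave an error of order $\sqrt k$ on each input (Spencer, 1985), far larger than the labels. In this work we prove that passing from real coefficients to $\{0,1\}$ costs only a logarithmic factor over the width $k/\theta$.

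**Our contributions.** Our results hold for arbitrary separated inputs and do not depend on their dimension.

- With $O(k\log k/\theta)$ random sign neurons, all labelings are simultaneously realized, with zero error, by unweighted sums of subsets of the neurons (Theorem 4.2).
- The logarithm is necessary. Orthonormal inputs need $(\frac12-o(1))k\log_2k$ neurons even for one fixed labeling. The factor $k/\theta$ is also necessary up to logarithms (Proposition 4.7).
- With continuous output weights, a quantitative form of the rank lifting condition implies strong lottery tickets for any feature map (Theorem 5.1). For ReLU this gives width $\tilde O(k\theta^{-1}\log(1/\varepsilon))$ (Corollary 5.2).

The main idea is a comparison. A random layer need not contain any two neurons in adjacent regions of the input arrangement. We show that we may nevertheless argue as if each neuron came with a nearby twin, provided we use at most one neuron from each pair.

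## 2 RELATED WORK

Drago et al. (2026) obtain full rank at width $O(k2^k\sqrt d/\theta)$ in dimension $d$. They use the fact that the sign patterns of adjacent regions differ in one coordinate. Becchetti et al. (2026) reach adjacent regions through a small Gaussian perturbation. They show that a random neuron escapes any proper subspace with probability at least $\theta/4\pi$, for all homogeneous nonpolynomial activations. We borrow both ideas, and use the perturbation at many scales at once. Both papers allow unrestricted real output weights.

Malach et al. (2020) gave the first proofs of the strong lottery ticket hypothesis. Their result on finite datasets is the closest to ours. It fits a given labeling to accuracy $\varepsilon$ by neuron pruning and rescaling, at a width polynomial in $k$, $1/\varepsilon$ and the inverse of the least kernel eigenvalue. Pensia et al. (2020) obtained logarithmic overparameterization from the random subset sum theorem of Lueker (1998), but they prune individual weights and double the depth. For approximating a ReLU neuron as a function, Ferré et al. (2026) prove an exponential gap between neuron pruning and weight pruning. Corollary 5.2 shows that on a finite dataset, neuron pruning has nearly logarithmic dependence on the accuracy.

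Our question is a subset sum problem in dimension $k$. For independent Gaussian coordinates, Becchetti et al. (2022) give bounds polynomial in $k$. For the related discrepancy problem, Altschuler and Niles-Weed (2022) reach the scale $k\log k$ with independent entries. Franks and Saks (2020) treat general lattice distributions with polynomially many vectors. In our setting the coordinates can be strongly dependent, since all $k$ of them may be functions of $O(\log k)$ Gaussian variables. We use neither a second moment computation nor a local limit theorem.

Several of our steps adapt known devices. The replacement argument in Lemma 4.3 follows the coupling method of McDiarmid (1980). Lemma 4.4 is a randomized form of the pigeonhole argument of Beck (1981). Aggarwal and Regev (2016) combine a pigeonhole relation with a small shift in the setting of discrete Gaussian vectors. We also use randomized rounding (Raghavan and Thompson, 1987) and the reweighting of Cohen et al. (2015).

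## 3 PRELIMINARIES AND PROBLEM

Logarithms are natural unless a base is shown, and $C,C_1,c$ are positive absolute constants.

**Problem Definition.** Let $k\ge2$ and $0<\theta\le\pi/2$. Unit vectors $x_1,\dots,x_k\in\mathbb R^d$ are *$\theta$-separated* if their pairwise angles lie in $[\theta,\pi-\theta]$. We fix such a family and write
$$X=[x_1,\dots,x_k],\qquad z(w)=\operatorname{sign}(X^Tw).$$
Let $W$ have independent rows $w_1,\dots,w_n\sim\mathcal N(0,I_d)$. The matrix $Y=\operatorname{sign}(WX)$ has rows $z(w_a)^T$. The outputs obtainable by deleting neurons form the set
$$\Sigma(Y)=\Big\{\sum_{a\in S}z(w_a):S\subseteq[n]\Big\}.$$
Fixed output weights in $\{\pm1\}$ would not change the law of $\Sigma(Y)$, because $z$ is odd.

Almost surely $\Sigma(Y)$ lies in the lattice $\Lambda$ of integer vectors whose coordinates all have the same parity. Our question is the following: *how large must $n$ be for $\Sigma(Y)$ to contain $\{\pm1\}^k$, or more generally all points of $\Lambda$ in a given cube?* This property implies that $Y$ has rank $k$.

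**Crossing the arrangement.** The hyperplanes $x_i^\perp$ cut $\mathbb R^d$ into regions on which $z$ is constant. Let $\mathcal G=\{\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$. For independent $w,h\sim\mathcal N(0,I_d)$, let $\Gamma_t=\Gamma_t(w,h)$ contain $\sigma e_i$ whenever $z(w+th)_i-z(w)_i=2\sigma$. Thus $\Gamma_t$ records the hyperplanes crossed by the segment from $w$ to $w+th$, with the direction of each crossing. Almost surely,
$$z(w+th)-z(w)=2\sum_{g\in\Gamma_t}g.\tag{1}$$
For $t,t'\in(0,1]$ and distinct $g,g'\in\mathcal G$,
$$\mathbb P(g\in\Gamma_t)=\frac{\arctan t}{2\pi}\ge\frac t8,\qquad \mathbb P(g\in\Gamma_t,\ g'\in\Gamma_{t'})\le\frac{tt'}{4\theta}.\tag{2}$$
The first formula is the usual sign-change probability for two correlated Gaussians. The second event is empty if $g'=-g$. Otherwise it concerns two inputs $x_i\ne x_j$. Given $h$, it confines $(w^Tx_i,w^Tx_j)$ to a rectangle of area $tt'|h^Tx_i||h^Tx_j|$. This pair has density at most $1/(2\pi\sin\theta)\le1/(4\theta)$, and $\mathbb E|h^Tx_i||h^Tx_j|\le1$.

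**Tail bounds.** Let $Z$ be a sum of independent variables with values in $[0,L]$. The Chernoff bounds state that
$$\mathbb P(Z\le(1-\delta)\mu)\le e^{-\delta^2\mu/(2L)}\ \text{ if }\mathbb EZ\ge\mu,\qquad \mathbb P(Z\ge2\mu)\le e^{-\mu/(3L)}\ \text{ if }\mathbb EZ\le\mu.$$
We also use their matrix form (Tropp, 2012). Suppose a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\eta$, has mean $I_k$. Then its spectrum lies in $[1/2,2]$ with probability at least $1-2ke^{-1/(8\eta)}$.

## 4 INTERPOLATION BY PRUNING

The key estimate concerns one target at a time.

**Lemma 4.1.** *Let $B\ge1$ be an integer and $n\ge C_1\frac k\theta(B+\log k)$. For every $r\in\mathbb Z^k$ with $\|r\|_\infty\le B$,*
$$\mathbb P\big(2r\notin\Sigma(Y)\big)\le e^{-4k}.$$

We prove it in Section 4.2. First we derive our main result from it.

**Theorem 4.2.** *Let $x_1,\dots,x_k$ be $\theta$-separated and let $B\ge1$ be an integer. If $n\ge C\frac k\theta(B+\log k)$, then*
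$$\mathbb P\big(\Lambda\cap[-B,B]^k\subseteq\Sigma(Y)\big)\ge1-e^{-k}.$$
*In particular, at width $O(k\log k/\theta)$ and with this probability, every $y\in\{\pm1\}^k$ has a set $S\subseteq[n]$ such that*
$$\sum_{a\in S}\operatorname{sign}(w_a^Tx_i)=y_i\qquad\text{for all }i.$$

*Proof.* Let $K_B=\mathbb Z^k\cap[-B,B]^k$, so that $|K_{2B}|\le2^k|K_B|$. Set aside the last neuron. Split the others into two blocks, each wide enough for Lemma 4.1 with $2B$ in place of $B$. Say that a block *misses* $r$ if $2r$ is not one of its subset sums.

Each block misses at most $2^ke^{-4k}|K_B|$ points of $K_{2B}$ in expectation. By Markov's inequality, each of the two misses fewer than $|K_B|/2$ such points, except with total probability $4\cdot2^ke^{-4k}\le e^{-k}$.

On this event, fix any $r\in K_B$. By counting, there is $r'\in K_B$ such that the first block does not miss $r'$ and the second does not miss $r-r'$. Hence all of $2K_B$ is reached without the last neuron. Finally, if $y\in\Lambda\cap[-B,B]^k$, then either $y$ or $y-z(w_n)$ belongs to $2K_B$. □

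### 4.1 Warm-up: twins and silent subnetworks

Call $(U,U')$ a pair of *twins* with law $\mu$ if both have law $\mu$ and they are i.i.d. conditionally on some random variable. For example, $z(w)$ and $z(w+th)$ have the joint law of twins. Indeed, with $\rho=(1+t^2)^{-1/2}$, the pair $(w,\rho(w+th))$ is distributed as
$$\big(\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_1,\ \sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_2\big)$$
for independent standard Gaussian vectors $\xi,\xi_1,\xi_2$. The same is true when $t$ is random and independent of $(w,h)$.

**Lemma 4.3** (Twin comparison). *Let $(U_a,U_a')$, $a\in[N]$, be independent pairs of twins with law $\mu$ on $\mathbb R^k$. Let $V_1,\dots,V_{2N}$ be i.i.d. with law $\mu$. For every Borel set $A$,*
$$\mathbb P\Big(\exists\,s_a\in\{0,U_a,U_a'\}:\sum_as_a\in A\Big)\le\mathbb P\Big(\exists\,S\subseteq[2N]:\sum_{a\in S}V_a\in A\Big).$$

*Proof.* We replace the pairs, one at a time, by pairs of independent samples, and show that the left side never decreases. Condition on all pairs except $(U_a,U_a')$, and let $D$ be the finite set of sums they can produce. If $D$ meets $A$, the event holds whatever the remaining pair is. Otherwise it fails exactly when both $U_a$ and $U'_a$ lie in $F=\mathbb R^k\setminus(A-D)$. If the twins are i.i.d. given $\xi$, this has probability
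$$\mathbb E\big[\mathbb P(U_a\in F\mid\xi)^2\big]\ge\mu(F)^2,$$
and $\mu(F)^2$ is the failure probability for an independent pair. After $N$ replacements, every selection is a subset sum of $2N$ independent samples. □

Swapping a neuron for a close twin changes the output in few coordinates. To use such swaps we need a starting subnetwork whose output is zero and which contains many neurons of each useful kind.

**Lemma 4.4** (Silent subnetworks). *Let $\nu$ be a probability measure invariant under an involution $\omega\mapsto-\omega$. Let $f$ be an odd measurable map into $\mathbb Z^k\cap[-H,H]^k$, with $H\ge1$. One can jointly construct i.i.d. samples $\omega_1,\dots,\omega_N\sim\nu$ and a random set $S\subseteq[N]$ with the following properties.*

1. *$\sum_{a\in S}f(\omega_a)=0$.*
2. *For every measurable $E$ and positive integer $m$ with $64k\log(3Hm)\le m\le N\nu(E)/2$,*
$$\mathbb P\big(|\{a\in S:\omega_a\in E\}|\le m/8\big)\le3e^{-m/128}.$$

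*Proof.* Write $\omega_a=\sigma_a\bar\omega_a$, with i.i.d. $\bar\omega_a\sim\nu$ and independent uniform signs $\sigma_a$. Given these, draw $\sigma'$ uniformly among the sign vectors satisfying
$$\sum_a\sigma'_af(\bar\omega_a)=\sum_a\sigma_af(\bar\omega_a).$$
Put $S=\{a:\sigma_a\ne\sigma'_a\}$. Subtracting the two sums proves the first property.

Except with probability $e^{-m/4}$, at least $m$ of the $\bar\omega_a$ lie in $E$. Condition on such a sequence $\bar\omega$, and let $I$ consist of the first $m$ of these indices. Each of $\sigma$ and $\sigma'$ is uniform on $\{\pm1\}^N$. The partial sum
$$T=T(\sigma_I)=\sum_{a\in I}\sigma_af(\bar\omega_a)$$
takes at most $(3Hm)^k\le e^{m/64}$ values. Call a value *rare* if its probability is below $e^{-3m/128}$. Then $T$ is rare with probability at most $e^{-m/128}$.

The conditional law of $\sigma'$ given $\sigma_I$ depends only on $T$. So whenever $T(s)$ is not rare,
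$$\mathbb P(\sigma_I=s,\ \sigma'_I=s')=2^{-m}\,\mathbb P\big(\sigma'_I=s'\mid T=T(s)\big)\le4^{-m}e^{3m/128}.$$
Let $Z$ count the $a\in I$ with $(\sigma_a,\sigma'_a)=(1,-1)$. Each such index has $a\in S$ and $\omega_a\in E$. If $\sigma_I$ and $\sigma'_I$ were independent, we would have $\mathbb P(Z\le m/8)\le e^{-m/32}$. Therefore, under the actual law,
$$\mathbb P(Z\le m/8)\le e^{-m/128}+e^{3m/128}e^{-m/32}=2e^{-m/128}.$$
Adding $e^{-m/4}$ completes the proof. □

The plan is to start from $S$ and move the output to its target by swapping twins. Swaps that cross a single hyperplane would be easiest to use. However, the neurons in regions bordering a given hyperplane can be too rare for Lemma 4.4 to guarantee that $S$ contains one. We therefore allow longer swaps, whose side effects must be cancelled by other swaps.

### 4.2 Steering the output to an arbitrary target

Consider a swap with crossing set $\Gamma\subseteq\mathcal G$. If we use it to supply one copy of $g\in\Gamma$, we create a need for one copy of $-g'$ for each other $g'\in\Gamma$. Given *prices* $p\in\mathbb R_{\ge0}^{\mathcal G}$, define
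$$\operatorname{gain}_p(\Gamma)=\max\Big(\{0\}\cup\Big\{p_g-4\sum_{g'\in\Gamma\setminus\{g\}}p_{-g'}:g\in\Gamma\Big\}\Big).$$

**Lemma 4.5** (Exact rounding). *Let $(\Gamma^a)_{a\in S}$ be a finite family of subsets of $\mathcal G$, and let $b\ge9\log(4k)$. Suppose that*
$$\sum_{a\in S}\operatorname{gain}_p(\Gamma^a)\ge4b\|p\|_1\qquad\text{for all }p\ge0.\tag{3}$$
*Then every $r\in\mathbb Z^k$ with $\|r\|_\infty\le b$ equals $\sum_{a\in R}\sum_{g\in\Gamma^a}g$ for some $R\subseteq S$.*

*Proof.* A *plan* is a family $\lambda_{a,g}\ge0$, indexed by $a\in S$ and $g\in\Gamma^a$, with $\sum_g\lambda_{a,g}\le1$ for each $a$. Its supplies and loads are
$$s_g=\sum_{a:\,g\in\Gamma^a}\lambda_{a,g},\qquad \ell_g=\sum_{a:\,-g\in\Gamma^a}\ \sum_{g'\in\Gamma^a\setminus\{-g\}}\lambda_{a,g'}.$$

*Step 1)* The maximum of $\sum_gp_g(s_g-4\ell_g)$ over all plans is the left side of (3). By the minimax theorem, some plan satisfies $s_g\ge4\ell_g+4b$ for every $g$.

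*Step 2)* Independently for each $a$, select $g\in\Gamma^a$ with probability $\lambda_{a,g}$, and select nothing with the remaining probability. This gives an integral plan. Each of its supplies $\hat s_g$ and loads $\hat\ell_g$ is a sum of independent Bernoulli variables. Since $s_g\ge4b$ and $\ell_g\le s_g/4$,
$$\mathbb P(\hat s_g\le3s_g/4)\le e^{-b/8},\qquad\mathbb P(\hat\ell_g\ge s_g/2)\le e^{-b/3}.$$
As $4ke^{-b/8}<1$, some integral plan has $\hat s_g-\hat\ell_g\ge b$ for every $g$.

*Step 3)* Put $d_g=\max(0,r^Tg)\le b$. Among integral plans satisfying $s_g-\ell_g\ge d_g$ for all $g$, take one with the fewest nonzero entries. Suppose the inequality is strict at $g$. Then $s_g\ge1$, and we can change one entry $\lambda_{a,g}$ from $1$ to $0$. This lowers $s_g$ by one, changes no other supply and raises no load, contradicting minimality.

Hence equality holds for every $g$. If $R$ is the set of indices used by this plan, then
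$$\sum_{a\in R}\sum_{g\in\Gamma^a}g=\sum_g(s_g-\ell_g)g=\sum_gd_g\,g=r.\qquad\square$$

To verify (3), we match the length of a swap to the price of what it supplies. Let $\mathcal Q$ be the set of vectors $q\in\mathbb R^{\mathcal G}$ with entries in $\{0,1,2,4,8,\dots\}$ and $k\le\|q\|_1\le4k$. Then $|\mathcal Q|\le\binom{6k}{2k}\le2^{6k}$.

Set $\tau=\theta/(320k)$. For $q\in\mathcal Q$ and $g$ with $q_g\ge1$, let $E_g^q$ be the set of pairs $(w,h)$ such that
$$g\in\Gamma_{\tau q_g}\qquad\text{and}\qquad\sum_{g'\in\Gamma_{\tau q_g}\setminus\{g\}}(2q_{-g'}+1)\le q_g/8.\tag{4}$$
Write $E^q=\bigcup_gE^q_g$.

**Lemma 4.6** (Profitable crossings). *For every $q\in\mathcal Q$, we have $\mathbb P(E^q)\ge\theta/6400$.*

*Proof.* Put $t_g=\tau q_g$ and $T=\sum_gt_g$, so that $\theta/320\le T\le\theta/80<1$. We have $\sum_{g'}(2q_{-g'}+1)\le10k$. By (2) and Markov's inequality, the first condition in (4) holds and the second fails with probability at most
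$$\frac8{q_g}\cdot10k\cdot\frac{t_g^2}{4\theta}=\frac{t_g}{16}.$$
Thus $\mathbb P(E_g^q)\ge t_g/16$. For $g\ne g'$, (2) also gives $\mathbb P(E^q_g\cap E^q_{g'})\le t_gt_{g'}/(4\theta)$. By Bonferroni's inequality,
$$\mathbb P(E^q)\ge\frac T{16}-\frac{T^2}{8\theta}\ge\frac T{20}\ge\frac\theta{6400}.\qquad\square$$

*Proof of Lemma 4.1.* Set
$$N=\lfloor n/2\rfloor,\qquad m=\Big\lfloor\frac{N\theta}{12800}\Big\rfloor,\qquad b=\frac m{2048k},\qquad L=\lfloor\log_2(4k)\rfloor+1.$$
If $C_1$ is large enough, then $m\ge64k\log(3m)$, $b\ge\max\{B,9\log(4k)\}$, and
$$2^{6k}\big(3e^{-m/128}+e^{-m/(256L)}\big)\le e^{-4k}.\tag{5}$$

Apply Lemma 4.4 to $\omega_a=(w_a,h_a)$, with $f(w,h)=z(w)$ and $H=1$. This gives a set $S$ with $\sum_{a\in S}z(w_a)=0$.

Independently of this construction, draw i.i.d. scales $Q_a\in\{1,2,4,\dots,2^{L-1}\}$ such that
$$\mathbb P(Q_a=2^l)\ge\frac1{4\min(2^l,L)}\qquad(0\le l<L).$$
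This is possible because the right sides sum to at most $3/4$. Define
$$U_a=z(w_a),\qquad U_a'=z(w_a+\tau Q_ah_a),\qquad\Gamma^a=\Gamma_{\tau Q_a}(w_a,h_a).$$
The pairs $(U_a,U'_a)$, $a\in[N]$, are independent pairs of twins.

Fix $q\in\mathcal Q$. By Lemmas 4.4 and 4.6, the set $S_q=\{a\in S:\omega_a\in E^q\}$ has more than $m/8$ elements, except with probability $3e^{-m/128}$. For $a\in S_q$, let $g(a)$ be the first $g$ with $\omega_a\in E_g^q$, and put
$$\xi_a=\min(q_{g(a)},L)\,\mathbf 1\{Q_a=q_{g(a)}\}.$$
Given $S$ and all the $\omega_a$, these variables are independent, lie in $[0,L]$ and have mean at least $1/4$. So if $|S_q|>m/8$, then
$$\sum_{a\in S_q}\xi_a\ge m/64\tag{6}$$
except with conditional probability $e^{-m/(256L)}$. By (5), with probability at least $1-e^{-4k}$, inequality (6) holds for all $q\in\mathcal Q$.

On this event we check (3). By homogeneity, assume $\|p\|_1=4k$. Let $q_g=0$ if $p_g<1$, and otherwise let $q_g$ be the largest power of two not exceeding $p_g$. Then $q_g\le p_g\le2q_g+1$. The prices below $1$ sum to at most $2k$, so $k\le\|q\|_1\le4k$ and $q\in\mathcal Q$.

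If $a\in S_q$ and $Q_a=q_{g(a)}$, then (4) gives $\operatorname{gain}_p(\Gamma^a)\ge q_{g(a)}/2\ge\xi_a/2$. Hence
$$\sum_{a\in S}\operatorname{gain}_p(\Gamma^a)\ge m/128=4b\|p\|_1.$$

Lemma 4.5 and (1) now provide $R\subseteq S$ with
$$\sum_{a\in R}U'_a+\sum_{a\in S\setminus R}U_a=2r.$$
This sum uses at most one member of each pair. By Lemma 4.3 with $A=\{2r\}$, the vector $2r$ is a subset sum of $2N\le n$ independent neurons with probability at least $1-e^{-4k}$. □

### 4.3 Lower bounds

**Proposition 4.7.**

1. *Let the inputs be orthonormal and fix $\delta>0$. If $n\le(\frac12-\delta)k\log_2k$, then $\max_{y\in\{\pm1\}^k}\mathbb P(y\in\Sigma(Y))\to0$ as $k\to\infty$.*
2. *For every $k\ge2$ and $\theta\le\pi/4$, there are $\theta$-separated inputs for which $\mathbb P(\{\pm1\}^k\subseteq\Sigma(Y))\ge1/2$ requires $n\ge ck/(\theta\sqrt{\log k})$.*

*Proof.* In the first case, $Y$ has independent uniform signs as entries. A given set of $s\ge1$ rows therefore sums to $y$ with probability at most $\min(1/2,s^{-1/2})^k$. Splitting the union bound at $s_0=k/\log^2k$ gives
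$$\mathbb P(y\in\Sigma(Y))\le(n+1)^{s_0}2^{-k}+2^ns_0^{-k/2}\longrightarrow0.$$

For the second claim, take $x_i=\cos\theta\,e_0+\sin\theta\,e_i\in\mathbb R^{k+1}$. Their pairwise inner products equal $\cos^2\theta$, so they are $\theta$-separated. The row $z(w)$ is nonconstant only if $|w^Te_0|\le\tan\theta\,\max_{i\ge1}|w^Te_i|$. This has probability $O(\theta\sqrt{\log k})$. Rank $k$ requires at least $k-1$ nonconstant rows, and Markov's inequality finishes the proof. □

Orthonormal inputs are $\theta$-separated for every $\theta$. So for each fixed $\theta$, the worst-case width for exact interpolation by pruning is $\Theta(k\log k)$.

## 5 OTHER ACTIVATIONS

Rank lifting follows when a random feature vector escapes every hyperplane with probability at least $\alpha$, and then $O(k/\alpha)$ neurons suffice. We now assume that it escapes by a distance $\gamma$. With continuous output weights, this condition alone yields strong lottery tickets, and $\gamma$ enters the width only through a logarithm.

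**Theorem 5.1.** *Let $\alpha,\gamma,\varepsilon\in(0,1]$. Let $\phi$ be a random vector in $\mathbb R^k$ with $\|\phi\|_2\le1$ and*
$$\mathbb P(|u^T\phi|\ge\gamma)\ge\alpha\qquad\text{for every unit vector }u.$$
*Let $\phi_1,\dots,\phi_n$ be copies of $\phi$ and let $v_1,\dots,v_n$ be uniform on $[-1,1]$, all independent. Suppose that $n\ge2$ and*
$$n\ge C\,\frac k\alpha\,\log n\,\log\frac n{\gamma\varepsilon}.$$
*Then, with probability at least $1-1/n$, every $y$ with $\|y\|_2\le\gamma\sqrt k$ has a set $S\subseteq[n]$ such that $\|\sum_{a\in S}v_a\phi_a-y\|_\infty\le\varepsilon$.*

**Corollary 5.2.** *Let $x_1,\dots,x_k$ be $\theta$-separated. Let $w_a\sim\mathcal N(0,I_d)$ and $v_a\sim\mathrm{Unif}[-1,1]$ be independent, and put $\kappa=\theta/(1024k^2)$. Suppose that $\varepsilon\in(0,1]$, $n\ge2$ and $n\ge C\frac k\theta\log n\log\frac n\varepsilon$. Then, with probability at least $1-1/n$, every $y\in[-1,1]^k$ has a set $S\subseteq[n]$ such that*
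$$\Big|\frac1\kappa\sum_{a\in S}v_a\max(0,w_a^Tx_i)-y_i\Big|\le\varepsilon\qquad\text{for all }i.$$

The proofs are in Appendices A and B. The scale $\kappa$ is fixed in advance and does not affect the signs of the outputs. Thus a random ReLU layer of width $O(\frac k\theta\log^2\frac{2k}\theta)$ shatters the inputs by neuron pruning alone.

## 6 DISCUSSION AND OUTLOOK

We have proved the link between interpolation and strong lottery tickets that Drago et al. (2026) anticipated. In the worst case over separated inputs, deleting neurons and training the readout need the same width up to logarithmic factors. For sign neurons, the difference $2e_i$ between adjacent regions accounts for both properties. Being nonzero, it lifts the rank. Being the smallest step the lattice allows in one coordinate, it also permits exact correction of the output.

Several questions remain. For small $\theta$, a factor of at most $O(\log^{3/2}k)$ separates Theorem 4.2 from Proposition 4.7. The lower bound $k\log k$ concerns exact outputs, and we do not know whether $O(k/\theta)$ neurons suffice when only their signs must match the labels. Lemma 4.3 proves existence and gives no efficient way to find the subnetwork. Finally, like rank lifting, our results concern the training set and make no claim about generalization.

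## A PROOF OF THEOREM 5.1

Here twins share a feature vector and have nearby output weights. Set
$$N=\lfloor n/4\rfloor,\quad m=\lfloor\alpha N/4\rfloor,\quad J=\Big\lceil\log_2\frac{16n}{\gamma\varepsilon}\Big\rceil,\quad p=\frac1{4J},\quad\beta=\frac{64k}m,\quad\eta=\frac\beta p.$$
Taking $C$ large makes $n$ and $m/(kJ\log n)$ larger than any prescribed constant. In particular, $\eta\log n$ is as small as we wish, and $k,J\le n$. We first approximate an independent random target $\tilde y\sim\mathcal N(0,\gamma^2kI_k)$.

*Step 1) A nearly silent subnetwork.* Apply Lemma 4.4 with $\omega=(\phi,v)$, $-\omega=(\phi,-v)$ and $H=\lceil4N/\varepsilon\rceil$. Let $f(\omega)$ be $Hv\phi$ with each coordinate rounded toward zero. The resulting set $S$ satisfies
$$\Big\|\sum_{a\in S}v_a\phi_a\Big\|_\infty\le\varepsilon/4.\tag{7}$$
Take a $\gamma/2$-net of the unit sphere with at most $(5/\gamma)^k$ points. For each $u$ in the net, the event $\{|u^T\phi|\ge\gamma,\ |v|\le1/2\}$ has probability at least $\alpha/2$. Also $m\ge64k\log(3Hm)$.

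Put $S'=\{a\in S:|v_a|\le1/2\}$. Except with probability $3(5/\gamma)^ke^{-m/128}\le n^{-3}$, every unit vector $u$ satisfies
$$|\{a\in S':|u^T\phi_a|\ge\gamma/2\}|>m/8.\tag{8}$$

*Step 2) Reweighting.* Assume (8). Start with $s_a=1$ for $a\in S'$, and define
$$M=\sum_{a\in S'}s_a^2\phi_a\phi_a^T,\qquad\ell_a=s_a^2\phi_a^TM^{-1}\phi_a.$$
While some $\ell_a$ exceeds $\beta$, halve the corresponding $s_a$. The matrix $M$ only decreases, so an index that has been modified keeps $\ell_a\ge\beta/4$. Since $\sum_a\ell_a=k$, at most $4k/\beta=m/16$ indices are ever modified. By (8), at all times
$$M\succeq\frac{m\gamma^2}{64}I_k.\tag{9}$$
Consequently $s_a$ is halved only when $s_a^2>k\gamma^2$. The process stops, with $s_a\ge\gamma/2$ and $\ell_a\le\beta$ for all $a\in S'$. Put $\psi_a=(pM)^{-1/2}s_a\phi_a$, so that $\|\psi_a\|_2^2\le\eta$.

*Step 3) Twins.* Independently for each $a\in[N]$, let $l_a$ be uniform on $[2J]$ and let $\zeta_a$ be the difference of two fair bits. Define $v'_a=v_a+2^{-l_a}\zeta_a$, reduced modulo $2$ to $[-1,1)$.

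The vectors $v_a\phi_a$ and $v_a'\phi_a$ are twins. Indeed, $(v_a,v'_a)$ can equally be generated by adding $2^{-l_a}$ times independent fair bits to a common uniform point of $\mathbb R/2\mathbb Z$. For $a\in S'$, almost surely no reduction occurs.

For $j\in[J]$, let
$$\mathcal I_j=\{a\in S':\zeta_a\ne0,\ 2^{-l_a}=2^{-j}s_a\},\qquad G_j=\sum_{a\in\mathcal I_j}\psi_a\psi_a^T.$$
The sets $\mathcal I_j$ are disjoint. For fixed $j$, each $a\in S'$ lies in $\mathcal I_j$ independently with probability $p$, because $s_a\ge2^{-J}$. Thus $G_j$ has conditional mean $I_k$. All the $G_j$ have spectrum in $[1/2,2]$, except with probability $2kJe^{-1/(8\eta)}\le n^{-3}$.

Condition on a good outcome of Step 1 and of the variables $l_a,|\zeta_a|$. The signs of the nonzero $\zeta_a$ are still independent and uniform. Swapping $a\in\mathcal I_j$ for its twin adds $(pM)^{1/2}2^{-j}\zeta_a\psi_a$ to the output.

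*Step 4) Successive rounding.* We construct residuals $r_j$ satisfying
$$\mathbb E\exp(u^Tr_j)\le\exp(4^{-j}\|u\|_2^2)\qquad\text{for all }u\in\mathbb R^k.\tag{10}$$
Take $r_0=(pM)^{-1/2}\tilde y$. By (9) its covariance is at most $\eta I_k$, so (10) holds for $j=0$.

Given $r_{j-1}$, put $c_a=2^j\psi_a^TG_j^{-1}r_{j-1}$ for $a\in\mathcal I_j$. Then $r_{j-1}=2^{-j}\sum_{a\in\mathcal I_j}c_a\psi_a$, and (10) gives
$$\mathbb P(|c_a|>1/2)\le2e^{-1/(256\eta)}.$$
If some $|c_a|$ exceeds $1/2$, declare failure and set $r_j=0$.

Otherwise, swap each $a\in\mathcal I_j$ that has $\zeta_a=\operatorname{sign}c_a$, independently with probability $2|c_a|$. Let $\hat c_a=\zeta_a$ if $a$ is swapped, and $\hat c_a=0$ otherwise. Given $r_{j-1}$, the $\hat c_a$ are independent, have means $c_a$ and range over intervals of length one. By Hoeffding's lemma and $G_j\preceq2I_k$, the new residual
$$r_j=2^{-j}\sum_{a\in\mathcal I_j}(c_a-\hat c_a)\psi_a$$
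satisfies (10).

The total probability of a declared failure is at most $2Ne^{-1/(256\eta)}\le n^{-3}$. If none occurs, the swaps add $\tilde y-(pM)^{1/2}r_J$ to the output. Since $\|pM\|\le n$, (10) gives
$$\mathbb P\big(\|(pM)^{1/2}r_J\|_\infty>\varepsilon/4\big)\le2k\exp\Big(-\frac{\varepsilon^24^J}{64n}\Big)\le2ke^{-4n}\le n^{-3}.$$
Together with (7), this shows that some selection from the twins lies within $\varepsilon/2$ of $\tilde y$, except with probability $4n^{-3}$. Apply Lemma 4.3 for each value of $\tilde y$ and integrate. The same bound then holds for subset sums of $2N$ independent neurons.

*Step 5) All targets.* Take two disjoint blocks of $2N$ neurons. By Markov's inequality, with probability at least $1-80n^{-3}\ge1-1/n$, each block approximates within $\varepsilon/2$ all targets outside a set of probability $1/10$ under the law of $\tilde y$.

Fix such an outcome and any $y$ with $\|y\|_2\le\gamma\sqrt k$. The laws of $\tilde y$ and $y-\tilde y$ have total variation distance at most $1/2$. Since $1/10+1/10+1/2<1$, there is a value of $\tilde y$ such that the first block approximates $\tilde y$ and the second approximates $y-\tilde y$. The union of the two subsets approximates $y$ within $\varepsilon$. □

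## B PROOF OF COROLLARY 5.2

Let $\phi^0(w)=\max(0,X^Tw)$, entrywise. Fix a unit vector $u$ and write $F(w)=u^T\phi^0(w)$. We claim that
$$\mathbb P(|F(w)|\ge\kappa)\ge\theta/640.\tag{11}$$
Put
$$t_i=\frac{\theta|u_i|}{16\|u\|_1},\qquad I=\Big\{i:|u_i|\ge\frac{\|u\|_1}{2k}\Big\},\qquad T=\sum_{i\in I}t_i\in\Big[\frac\theta{32},\frac\theta{16}\Big].$$

Fix $i\in I$ and decompose $w=w^\perp+sx_i$ with $w^\perp\perp x_i$. For $j\ne i$, the segment $|s|\le t_i$ meets $x_j^\perp$ only if $|x_j^Tw^\perp|\le t_i$. This has probability at most $2t_i/\theta$. By Markov's inequality, with probability at least $1/2$ over $w^\perp$, the values $|u_j|$ for the hyperplanes met sum to at most $|u_i|/4$.

In that case, almost everywhere on the segment,
$$\frac{dF}{ds}=a_0+u_i\mathbf 1\{s>0\}+\rho(s),\qquad|\rho(s)|\le|u_i|/4,$$
where $a_0$ does not depend on $s$. One of $|a_0|$ and $|a_0+u_i|$ is at least $|u_i|/2$. On the corresponding half of the segment, $F$ is monotone with slope of magnitude at least $|u_i|/4$. Hence $|F|\ge|u_i|t_i/16\ge\kappa$ on a set of length at least $t_i/2$.

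The Gaussian density exceeds $1/3$ on the segment. So the event
$$D_i=\{|w^Tx_i|\le t_i,\ |F(w)|\ge\kappa\}$$
has probability at least $t_i/12$. The density bound used for (2) gives $\mathbb P(D_i\cap D_j)\le t_it_j/\theta$. By Bonferroni's inequality,
$$\mathbb P\Big(\bigcup_{i\in I}D_i\Big)\ge\frac T{12}-\frac{T^2}{2\theta}\ge\frac T{20},$$
which proves (11).

Let $R=\sqrt{640k/\theta}$. Since $\mathbb E\|\phi^0\|_2^2=k/2$, we have $\mathbb P(\|\phi^0\|_2>R)\le\theta/1280$. Therefore
$$\phi=R^{-1}\phi^0\,\mathbf 1\{\|\phi^0\|_2\le R\}$$
satisfies the hypothesis of Theorem 5.1 with $\alpha=\theta/1280$ and $\gamma=\kappa/R$.

Apply that theorem to the targets $\gamma y$ with accuracy $\gamma\varepsilon$. Its width condition holds because $\log(1/\gamma)=O(\log n)$. Remove from $S$ all neurons with $\phi_a=0$, and divide the resulting inequality by $\gamma$. □
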